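# A Bézout theorem for multiobjective optimization and the number of switches in descent-direction-constrained methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial of degree $D$ in $n$ variables has at most $(D-1)^n$ critical values. With several objectives the critical values form a continuum, but this paper shows that a count of the same kind holds along every improving sequence. For $m$ polynomial objectives of degree at most $D\ge2$ on $\mathbb R^n$, a sequence of strictly critical points, each weakly dominating its predecessor, has at most $C_m n^{m(m+3)}(2D-3)^n$ terms. No convexity, compactness or genericity is assumed. For nondegenerate points and strict dominance the base improves to $D-1$, which is optimal. Under $q$ polynomial inequality constraints of degree at most $D$, an improving sequence of locally Pareto optimal points has at most $A_n((m+q+1)D)^n$ terms. For fixed $n$, the order $(mD)^n$ is attained without constraints. Consequently, if the initial level set is compact, locally minimizing one objective at a time while keeping the others from increasing reaches a locally Pareto optimal point. The number of switches is bounded independently of the coefficients, the starting point, the switching rule and the local solver.

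**Key words:** Multiobjective optimization; descent-direction-constrained method; strict criticality; Bézout bound; finite termination

## 1. Introduction

Multiobjective optimization seeks points at which no objective can be improved without worsening another. For nonconvex problems, local methods can only promise this within a neighborhood, and the local Pareto fronts they find may lie one behind another (see De Weer and Deckers 2026 for an engineering example). Evolutionary algorithms deal with such layers by nondominated sorting (Deb et al. 2002). Deterministic algorithms use scalarization (Miettinen 1999) or common descent directions (Fliege and Svaiter 2000, Fliege et al. 2009).

Common descent directions can stall at points that are only weakly Pareto optimal. Anonymous (n.d.) addresses this by decreasing one objective, constraining the others not to increase, and switching objectives when no more progress is possible. The target is a *strictly critical* point. That algorithm uses each objective once, which is not enough in the nonconvex case (Remark 1). Once objectives are revisited, it is unclear whether the switching ever ends. Behind this lies a basic question: how many times can one pass from a critical point to a better one?

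For one polynomial objective, Bézout's theorem gives the answer. There are similar counts for a fixed constrained problem (Nie and Ranestad 2009) and for nearly critical values (Yomdin 1983). For several objectives, Smale (1973) and Wan (1975) began a Morse theory of the critical set. In the polynomial case, the Pareto values lie in a semialgebraic set of dimension less than $m$ (Kim et al. 2019), and equations for the front can be found by elimination (van Rooij et al. 2026).

These results do not count improving sequences. Interpolating such a sequence by an algebraic curve is circular, since the degree of the curve grows with the length of the sequence. For two objectives one can cut the curve of critical values into monotone arcs. The corresponding decomposition of Basu et al. (2015) covers sets of dimension at most two. We know of no earlier bound for general $m$.

In this study, all objectives and constraints are polynomials of degree at most $D\ge2$. First, for unconstrained problems, we bound the length of improving sequences of strictly critical points by $C_m n^{m(m+3)}(2D-3)^n$ (Theorem 1). For a fixed number of quadratic objectives this is polynomial in $n$. Next, we treat local and approximate solutions under constraints, with no constraint qualification (Theorem 2). This determines the worst-case number of nondominated layers of local Pareto optima: it is of order $(mD)^n$ for unconstrained problems with $n$ fixed, $m>n$ and $D\ge3$. Finally, we bound the number of switches (Theorem 3).

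The main idea is to regard an improving sequence as a set of critical points of a Tchebycheff scalarization with unknown nonlinear scales. On the critical set itself, all these points become local minimizers. The saddle points that separate them involve fewer objectives, which permits an induction on $m$. The scales disappear when one objective is left. Removing nonalgebraic functions step by step is in the spirit of Khovanskii (1991), and the smoothing devices go back to Milnor (1964).

Section 2 gives definitions and the cited tools, and Section 3 states the switching method. Section 4 proves the bounds. Section 5 constructs worst-case examples, and Section 6 concludes.

## 2. Preliminary Results and Analysis

We consider

$$\min_{x\in\mathcal X}\ F(x)=[f_1(x),\dots,f_m(x)]^{\mathrm T},\qquad \mathcal X=\{x\in\mathbb R^n: g_1(x)\le0,\dots,g_q(x)\le0\}.\tag{MOP}$$

**Assumption 1.** *All $f_j$ and $g_i$ are real polynomials of degree at most $D$, where $D\ge2$.*

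This assumption applies whenever we refer to (MOP). Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. We write $u\prec v$ if $u_j<v_j$ for all $j$ (dominance), and $u\preceq v$ if $u\le v$ and $u\ne v$ (weak dominance).

**Definition 1.** *A point $x\in\mathcal X$ is locally Pareto optimal if some neighborhood of $x$ contains no $x'\in\mathcal X$ with $F(x')\preceq F(x)$.*

**Definition 2.** *A multiplier at $x$ is a vector $\lambda\ge0$, $\lambda\ne0$, with $\sum_j\lambda_j\nabla f_j(x)=0$. The point is critical if it has a multiplier, and strictly critical if it has a multiplier $\lambda>0$. A strictly critical point is nondegenerate if the Jacobian $J$ of $F$ has rank $m-1$ and the quadratic form $H=\sum_j\lambda_j\nabla^2f_j(x)$ is nonsingular on $\ker J$.*

By the theorems of Gordan and Stiemke, criticality and strict criticality agree with the notions in Anonymous (n.d.). Definition 2 is independent of coordinates, so it also applies to smooth functions on manifolds.

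**Definition 3.** *Critical points $x^1,\dots,x^N$ form a critical chain if $F(x^1)\ge\dots\ge F(x^N)$ and they have multipliers $\lambda^k$ with*

$$(\lambda^k)^{\mathrm T}\big(F(x^{k-1})-F(x^k)\big)>0,\qquad k=2,\dots,N.\tag{1}$$

Strictly critical points with $F(x^k)\preceq F(x^{k-1})$ form a critical chain. So do critical points with $F(x^k)\prec F(x^{k-1})$. Condition (1) excludes motion along a segment of weakly Pareto optimal points, such as the line $x_1=0$ for $F=(x_1^2,x_2)$.

A solution of a square system is *nonsingular* if its Jacobian is invertible. A nonlinear program satisfies *LICQ* if the gradients of the active constraints are linearly independent at every feasible point. A KKT point is *nondegenerate* if all active inequalities have positive multipliers and the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints. We use four standard results.

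**Fact 1** (bihomogeneous Bézout theorem; Morgan and Sommese 1987). *Consider $n+\nu$ polynomials in $(x,y)\in\mathbb C^n\times\mathbb C^\nu$. Suppose the $i$th has degree at most $\omega_ia$ in $x$ and at most $\omega_ib$ in $y$, where $a,b,\omega_i$ are positive integers. Then they have at most $\binom{n+\nu}{\nu}a^nb^\nu\prod_i\omega_i$ nonsingular common zeros.*

**Fact 2** (Morse inequality; Jongen et al. 2000). *Let a smooth nonlinear program on an open subset of a Euclidean space have a compact feasible set, satisfy LICQ, and have only nondegenerate KKT points. Then the number of local minimizers is at most the number of connected components of the feasible set plus the number of KKT points that are not local minimizers.*

**Fact 3** (parametric Sard theorem; Hirsch 1976). *If a smooth map $\Phi(z,v)$ has surjective derivative at all its zeros, then so does $\Phi(\cdot,v)$ for almost every $v$. For such $v$, there are no zeros if there are more equations than unknowns.*

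**Fact 4** (curve selection; Bochnak et al. 1998). *If $z_0$ lies in the closure of a semialgebraic set $S$, there is an analytic curve with $z(0)=z_0$ and $z(s)\in S$ for small $s>0$.*

## 3. Descent-direction-constrained method with switching

For a descent function $f_d$ and a current point $x$, the underlying problem is

$$\min\ f_d(x')\quad\text{s.t.}\quad x'\in\mathcal X,\quad f_j(x')\le f_j(x),\ j\ne d.\tag{$P_d(x)$}$$

For $\mathcal X=\mathbb R^n$, its first-order model is subproblem (10) of Anonymous (n.d.):

$$\theta_d(x)=\min_s\Big\{\nabla f_d(x)^{\mathrm T}s+\tfrac12\|s\|^2:\ \nabla f_j(x)^{\mathrm T}s\le0,\ j\ne d\Big\}.$$

This gives two tests for finishing work on $f_d$:

- **Test I** (for $\mathcal X=\mathbb R^n$): $\theta_d(x)=0$.
- **Test II:** $x$ is a local minimizer of $P_d(x)$.

**Lemma 1.** *A point passes Test I for $d$ if and only if it has a multiplier with $\lambda_d>0$. It passes Test I for all $d$ if and only if it is strictly critical. It passes Test II for all $d$ if and only if it is locally Pareto optimal.*

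**Proof:** The feasible directions form a cone, so $\theta_d(x)=0$ exactly when $\nabla f_d(x)^{\mathrm T}s\ge0$ on that cone. Farkas' lemma gives the first statement. Adding the $m$ multipliers gives the second. The third restates Definition 1. □

**Remark 1.** *Two claims in Anonymous (n.d.) need correction. First, Pareto optimality does not imply strict criticality, as $x=0$ shows for $F=(x^2,(x-1)^2)$. We therefore analyze both tests. Second, one pass through the objectives does not suffice. For $F=(x_1x_2,(x_1-1)^2)$, the origin passes Test I for $d=1$. Descent on $f_2$ then leads to $(1,0)$, which passes it for $d=2$. Yet $(1,-\tau)$ weakly dominates $(1,0)$ for all $\tau>0$.*

We thus allow every objective to be chosen again.

**Algorithm 1** Descent with switching

**Initialization.** Choose one of the two tests and $x_0\in\mathcal X$. Set $k:=0$.

**Main loop**

(a) If $x_k$ passes the test for every index, stop. Otherwise choose any $d$ for which it fails.

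(b) Find any $x_{k+1}\in\mathcal X$ that passes the test for $d$ and satisfies $F(x_{k+1})\le F(x_k)$ and $f_d(x_{k+1})<f_d(x_k)$.

(c) Set $k:=k+1$ and return to (a).

One execution of (b) is a *phase*. We make no assumption on how it is carried out.

## 4. Termination Analysis

We first count nondegenerate points, then remove nondegeneracy, and then admit constraints and errors.

### 4.1. Nondegenerate case

An *increasing curve* is a smooth map $\gamma:\mathbb R\to\mathbb R^m$ whose components map $\mathbb R$ onto $\mathbb R$ with positive derivative. Such a curve passes through any finite sequence $u^1\prec\dots\prec u^N$, at any prescribed increasing times.

Let $V$ be a smooth submanifold of a Euclidean space, and let $F$ be smooth. A *crossing* of $(V,F,\gamma)$ is a nondegenerate strictly critical point $z$ of $F|_V$ such that $F(z)$ lies on $\gamma$. Put $\Lambda=\{\lambda\in\mathbb R^m:\sum_j\lambda_j=1\}$. In local coordinates on $V$, consider the square system

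$$\nabla(\lambda^{\mathrm T}F|_V)(z)=0,\qquad F(z)=\gamma(t),\qquad (z,\lambda,t)\in V\times\Lambda\times\mathbb R.\tag{2}$$

**Lemma 2.** *Crossings correspond one-to-one to nonsingular solutions of (2) with $\lambda>0$.*

**Proof:** The linearized system is

$$H\,\delta z+J^{\mathrm T}\delta\lambda=0,\qquad J\,\delta z=\gamma'(t)\,\delta t,\qquad \mathbf 1^{\mathrm T}\delta\lambda=0.$$

Since $\lambda^{\mathrm T}J=0$ and $\lambda^{\mathrm T}\gamma'(t)>0$, the second equation forces $\delta t=0$. There is no nonzero solution with $\delta z=0$ exactly when $\ker J^{\mathrm T}$ is spanned by $\lambda$. This means that $\operatorname{rank}J=m-1$, and it makes $\lambda\in\Lambda$ unique. The vectors $J^{\mathrm T}\delta\lambda$ fill $(\ker J)^\perp$. Hence there is no solution with $\delta z\ne0$ exactly when $H$ is nonsingular on $\ker J$. □

In particular, finitely many crossings persist under small perturbations of $F$.

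Let $\psi$ be smooth, with $0$ a regular value of $\psi|_V$. Put $V_0=\{z\in V:\psi(z)=0\}$ and $M=\{z\in V:\psi(z)\ge0\}$. The choice $\psi\equiv1$ is allowed. Minimizing the Tchebycheff function $T(z)=\max_j\gamma_j^{-1}(f_j(z))$ over $M$ is the program

$$\min_{z,t}\ t\quad\text{s.t.}\quad z\in M,\quad f_j(z)\le\gamma_j(t),\ j=1,\dots,m.\tag{3}$$

For an index set $I$, we write $F_I$ and $\gamma_I$ for the corresponding subvectors.

**Lemma 3.** *Replace each $f_j$ by $f_j+v_j^{\mathrm T}z+b_j$. For almost all $(v,b)$:*

1. *Program (3) satisfies LICQ, and its KKT points are nondegenerate.*
2. *Each KKT point with active objective set $I$ gives a crossing of $(S,F_I,\gamma_I)$, where $S=V$ if $\psi(z)>0$ and $S=V_0$ otherwise.*
3. *All critical points of $f_1|_V$ and $f_1|_{V_0}$ are nondegenerate.*

**Proof:** Fix $S\in\{V,V_0\}$ and $I\ne\emptyset$, and work in countably many charts. The system $F_I(z)=\gamma_I(t)$ on $S\times\mathbb R$ has surjective derivative in $b$. Fact 3 therefore gives LICQ.

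System (2) for $(S,F_I,\gamma_I)$ has surjective derivative in $(v,b)$, because $\lambda\ne0$. So its solutions are nonsingular for almost all $(v,b)$. Taking $I=\{1\}$ proves item 3.

The derivative in $(v,b)$ remains surjective if we restrict $\lambda$ by $\lambda_j=0$ for some $j\in I$. It also remains surjective if we take the system for $S=V$ and restrict $z$ to $V_0$. Both restricted systems are overdetermined, so they have no solutions for almost all $(v,b)$.

At a KKT point of (3), the multipliers $\alpha_j\ge0$ of the objective constraints satisfy $\sum_j\alpha_j\gamma_j'(t)=1$. Thus $I\neq\emptyset$, and normalizing $\alpha$ gives a solution of (2) for $(S,F_I,\gamma_I)$. By the previous paragraph, all active multipliers are positive. Lemma 2 now gives item 2.

The tangent space of the active constraints is $\ker J\times\{0\}$, where $J$ is the Jacobian of $F_I|_S$. On it, the Hessian of the Lagrangian is a positive multiple of $H$. This proves item 1. □

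The next lemma removes an objective and is the central step.

**Lemma 4.** *Let $m\ge2$ and $\dim V=m-1$. Suppose that $M$ is compact and that every point of $M$ is strictly critical for $F|_V$. Suppose that $F(z)=\gamma(t)$ has at least $N$ nonsingular solutions in $V\times\mathbb R$ with $\psi(z)>0$. Then, after adding suitable affine functions to the objectives, there are $S\in\{V,V_0\}$ and a nonempty proper subset $I$ of $\{1,\dots,m\}$ such that $(S,F_I,\gamma_I)$ has at least $N/2^{m+1}$ crossings.*

**Proof:** First add a small generic constant vector to $F$. The $N$ given solutions persist. By Fact 3, all solutions of $F(z)=\gamma(t)$ in $M\times\mathbb R$ are now nonsingular. None lies in $V_0\times\mathbb R$, which has dimension $m-1$. By compactness, there are finitely many.

Consider one of them, with multiplier $\lambda>0$. Nonsingularity makes $J$ injective, and $\lambda^{\mathrm T}J=0$. Therefore

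$$\max_j\,(J\xi)_j>0\quad\text{for every nonzero tangent vector }\xi.\tag{4}$$

Now make a much smaller perturbation as in Lemma 3. By the implicit function theorem and compactness, the solutions move slightly and no new ones appear. Condition (4) is open, so it still holds. It makes each solution a strict local minimizer of (3).

Thus (3) has at least $N$ local minimizers, and every KKT point at which all $m$ objectives are active is a local minimizer.

Add a constraint $t\le L$ with $L>\max_MT$. This preserves LICQ and the KKT points. The feasible set becomes compact and has as many components as $M$. Let $E(S,I)$ be the number of crossings of $(S,F_I,\gamma_I)$. Fact 2 and Lemma 3 give

$$N\le\#\{\text{components of }M\}+\sum_{S\in\{V,V_0\}}\ \sum_{0<|I|<m}E(S,I).$$

On each component of $M$, the function $f_1$ attains its minimum at a critical point of $f_1|_V$ or $f_1|_{V_0}$. By item 3 of Lemma 3, there are at most $E(V,\{1\})+E(V_0,\{1\})$ components. So $N$ is bounded by a sum of fewer than $2^{m+1}$ numbers $E(S,I)$ with $|I|<m$. □

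**Proposition 1.** *Let $a\ge1$ and $\nu\ge0$ be integers. Let $f_1,\dots,f_m$ be polynomials in $(x,y)\in\mathbb R^n\times\mathbb R^\nu$, of degree at most $a+1$ in $x$ and at most $4$ in $y$. For every increasing curve $\gamma$, the number of crossings of $(\mathbb R^{n+\nu},F,\gamma)$ is at most*

$$2^{m^2}\big(5(n+1)\Omega\big)^\kappa a^n,\qquad \kappa=\nu+\tfrac{m(m-1)}2,\quad \Omega=2(n+\nu+m+3)(2m+2)^m.\tag{5}$$

**Proof:** Call all variables other than $x$ auxiliary. More of them will be added during the proof. A polynomial has *weight* at most $\omega$ if its degree is at most $\omega a$ in $x$ and at most $5\omega$ in the auxiliary variables. Weights add under multiplication and do not grow under differentiation.

A *stage* consists of the following data:

- polynomials $h_1,\dots,h_l$ in the current variables $z$, with weights at most $\omega_1,\dots,\omega_l$;
- the manifold $V$ of their common zeros at which their gradients are independent;
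- $p\le m$ objectives, again written $F$, that satisfy the degree bounds of the proposition;
- an increasing curve in $\mathbb R^p$ and a finite set of crossings on $V$.

Put $r=\dim V$ and $W=2+\sum_i\omega_i$. The first stage has no equations, $p=m$, and any $N$ of the crossings to be counted.

*Equations for criticality.* Choose linear forms $\ell_1,\dots,\ell_r$ such that the determinant $\Delta(z)$ with rows $\nabla h_1,\dots,\nabla h_l,\nabla\ell_1,\dots,\nabla\ell_r$ is nonzero at the given crossings. Where $\Delta\ne0$, the $\ell_i$ are local coordinates on $V$.

Introduce auxiliary variables $\lambda_1,\dots,\lambda_{p-1}$, and put $\lambda_p=1-\sum_{j<p}\lambda_j$. Let $e_i(z,\lambda)$ be the determinant obtained by replacing the row $\nabla\ell_i$ with $\sum_j\lambda_j\nabla f_j$. By Cramer's rule,

$$e_i=\Delta\cdot\frac{\partial(\lambda^{\mathrm T}F|_V)}{\partial\ell_i}\qquad\text{on }V\cap\{\Delta\ne0\}.\tag{6}$$

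The new row has weight at most $2$, so $e_i$ has weight at most $W$. At the first stage we take the $\ell_i$ to be the coordinates. Then the first $n$ polynomials $e_i=\partial(\lambda^{\mathrm T}F)/\partial x_i$ have weight at most $1$.

*Passing to the next stage.* Suppose $p\ge2$. Adding the same form $\sum_iv_i\ell_i$ to all objectives changes $e_i/\Delta$ by $v_i$. Take $v$ small and generic. The crossings persist, and by Fact 3 the gradients of $(h,e)$ are independent at all common zeros with $\Delta\ne0$. Choose $R$ larger than $\|z\|^2$ at all the given crossings. Then

$$Z=\{(z,\lambda):h=0,\ e=0,\ \Delta\ne0,\ \lambda>0,\ \|z\|^2<R\}$$

is a manifold of dimension $p-1$.

Regard $F$ as a function on $Z$. Tangent vectors of $Z$ project to tangent vectors of $V$. By (6), each point $(z,\lambda)\in Z$ is therefore strictly critical for $F|_Z$, with multiplier $\lambda$. By Lemma 2, the given crossings yield nonsingular solutions of $F=\gamma(t)$ on $Z\times\mathbb R$. Define

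$$\psi=\Delta^2\,\lambda_1\cdots\lambda_p\,(R-\|z\|^2)-\eta.$$

For small generic $\eta>0$, we have $\psi>0$ at these solutions, and $0$ is a regular value of $\psi|_Z$. The set $Z\cap\{\psi\ge0\}$ is bounded, and on it each factor of the product stays away from zero. Hence it is compact.

Lemma 4, applied to $Z$ and $\psi$, gives a new stage with fewer objectives. Its equations are $(h,e)$ or $(h,e,\psi)$. The number of crossings is divided by at most $2^{m+1}$. Affine perturbations preserve the degree bounds on the objectives. Since $\psi$ has weight at most $2W+m$, the new stage satisfies

$$r_{\rm new}\le m-1,\qquad W_{\rm new}\le W+rW+2W+m\le(r+m+3)W.$$

*The last stage.* After at most $m-1$ steps we have $p=1$. There are then $\nu'\le\kappa$ auxiliary variables. Initially $W=2$ and $r=n+\nu$, so $W\le\Omega$ throughout.

At least $N/2^{m^2}$ crossings remain. They are nondegenerate critical points of one function on $V$. By (6), they are nonsingular zeros of the square polynomial system $(h,e)$, in which $\gamma$ does not occur. Its first $n$ equations have weight at most $1$, and the other $\nu'$ have weight at most $\Omega$. Fact 1 gives

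$$N/2^{m^2}\le\binom{n+\nu'}{\nu'}a^n5^{\nu'}\Omega^{\nu'}\le\big(5(n+1)\Omega\big)^\kappa a^n.\qquad\square$$

### 4.2. General critical chains

Degenerate critical points can vanish under perturbation. We first convert them into local minima, which survive.

**Theorem 1.** *There are constants $C_m$, nondecreasing in $m$ and satisfying $\log C_m=O(m^3\log(m+1))$, such that the following hold for any $m$ polynomials of degree at most $D\ge2$ on $\mathbb R^n$.*

1. *If $x^1,\dots,x^N$ are nondegenerate strictly critical points with $F(x^N)\prec\dots\prec F(x^1)$, then $N\le C_m\,n^{m(m-1)}(D-1)^n$.*
2. *Every critical chain has length at most*

$$B(n,m,D)=C_m\,n^{m(m+3)}(2D-3)^n.$$

**Proof:** For item 1, pass an increasing curve through the values. Then apply Proposition 1 with $\nu=0$ and $a=D-1$.

For item 2, group the points by the support $I$ of their multipliers. Within a group, the points are strictly critical for $F_I$. By (1), their $F_I$-values are distinct and ordered. There are fewer than $2^m$ groups. After reversing the order, it therefore suffices to bound $N$ for strictly critical points whose values $y^k=F(x^k)$ satisfy

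$$y^1\preceq y^2\preceq\dots\preceq y^N.$$

Scale the multipliers so that $\lambda_j^k=1+(w_j^k)^2$ for some $w^k\in\mathbb R^m$. Write $z=(x,w)$ and $z^k=(x^k,w^k)$, and choose $R\ge\max_k\|z^k\|^2$. Define

$$Q(z)=\Big\|\sum_j(1+w_j^2)\nabla f_j(x)\Big\|^2,$$

$$S_k=\{z:Q(z)=0,\ \|z\|^2\le R,\ F(x)\le y^k\},\qquad M_k=\{z\in S_k:F(x)=y^k\}.$$

The sets $M_k$ are compact and pairwise disjoint, and $z^k\in M_k$.

We claim that no point of $M_k$ lies in the closure of $S_k\setminus M_k$. Otherwise, Fact 4 gives an analytic curve $z(s)$ starting in $M_k$ and entering $S_k\setminus M_k$. For small $s>0$, all derivatives $(f_j\circ x)'(s)$ are nonpositive and at least one is negative. But $Q(z(s))=0$ implies $\sum_j(1+w_j(s)^2)(f_j\circ x)'(s)=0$, a contradiction.

We can therefore choose pairwise disjoint bounded open sets $U_k\supset M_k$ with $\partial U_k\cap S_k=\emptyset$. For $K>0$, put

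$$G_K(z)=\big(f_1(x)+KQ(z),\dots,f_m(x)+KQ(z),\|z\|^2\big),\qquad u^k=(y^k,R).$$

The compact sets $\{z\in\partial U_k:G_K(z)\le u^k+K^{-1}\mathbf 1\}$ shrink as $K$ grows. Their intersection is $\partial U_k\cap S_k=\emptyset$. Fix $K$ so large that they are empty for every $k$.

Choose $0<\eta<1/((2N+1)K)$ and an increasing curve in $\mathbb R^{m+1}$ with

$$\gamma(i)=u^{\lfloor i/2\rfloor}+i\eta\mathbf 1,\qquad i=2,\dots,2N+1.$$

The Tchebycheff function $T$ of $G_K$ and $\gamma$ satisfies $T(z^k)<2k$, and $T>2k+1$ on $\partial U_k$. These inequalities survive a small perturbation of $G_K$ as in Lemma 3, with $V=\mathbb R^{n+m}$ and $\psi\equiv1$. So the perturbed $T$ has a local minimizer in each $U_k$. By Lemma 3, each of these $N$ distinct points is a crossing for some subset of the $m+1$ objectives.

These objectives have degree at most $2D-2$ in $x$ and at most $4$ in $w$. Apply Proposition 1 to each of the fewer than $2^{m+1}$ subsets, with $a=2D-3$ and $\nu=m$. Here $\kappa\le m+m(m+1)/2=m(m+3)/2$. For fixed $m$, the bound (5) is $O(n^{2\kappa})a^n$, which proves item 2. The estimate for $C_m$ also follows from (5). □

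### 4.3. Local and approximate solutions

An approximate KKT point is an exact critical point of a multiobjective problem that contains several tilted copies of the objective. This observation extends Theorem 1 to constrained problems.

Let $f$ and $c=(c_1,\dots,c_p)$ be polynomial. Call $x$ an *$\varepsilon$-KKT point* of $\min\{f:c\le u\}$ if it is feasible and some $\mu\ge0$ satisfies

$$\Big\|\nabla f(x)+\sum_i\mu_i\nabla c_i(x)\Big\|_\infty\le\varepsilon,\qquad \mu_i\,(c_i(x)-u_i)=0\quad\text{for all }i.$$

**Theorem 2.** *There are constants $A_n$, with $\log A_n=O(n^3\log(n+1))$, for which the following holds. Let $f,c_1,\dots,c_p$ be polynomials of degree at most $D\ge2$ on $\mathbb R^n$, and let $u^1\ge\dots\ge u^N$. Suppose that one of these conditions holds:*

*(a) For some $\varepsilon\ge0$, each $x^k$ is an $\varepsilon$-KKT point of $\min\{f:c\le u^k\}$, and $f(x^k)-f(x^{k+1})>\varepsilon\|x^k-x^{k+1}\|_1$ for $k<N$.*

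*(b) Each $x^k$ is a local minimizer of $\min\{f:c\le u^k\}$, and $f(x^1)>\dots>f(x^N)$.*

*Then $N\le A_n((p+1)D)^n$.*

**Proof:** Assume (a). For $\sigma\in\{-1,1\}^n$, put $f_\sigma(x)=f(x)-\varepsilon\sigma^{\mathrm T}x$. Each $f_\sigma$ strictly decreases along the sequence.

The KKT residual at $x^k$ is a convex combination of the vectors $\varepsilon\sigma$. Hence $(0,1)\in\mathbb R^{n+1}$ lies in the cone generated by the vectors $(\nabla f_\sigma(x^k),1)$ and the vectors $(\nabla c_i(x^k),0)$ with $c_i(x^k)=u_i^k$. By Carathéodory's theorem, $x^k$ is strictly critical for a family of at most $n+1$ of these functions. This family contains some $f_\sigma$.

There are at most $2^n(2^n+p)^n\le2^{n^2+n}(p+1)^n$ such families. Along the points assigned to one family, its members $f_\sigma$ strictly decrease. Its members $c_i$ take the nonincreasing values $u_i^k$. So these points form a critical chain, and Theorem 1 gives

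$$N\le2^{n^2+n}(p+1)^nB(n,n+1,D).$$

We may take $A_n=2^{n^2+2n}C_{n+1}n^{(n+1)(n+4)}$.

Now assume (b). Choose $\varepsilon>0$ so small that the strict inequalities in (a) hold. Let $B_k$ be a closed ball centered at $x^k$ on which $x^k$ is optimal. For $\eta\in\mathbb R^p$ with $\eta>0$, let $x^k(\eta)$ minimize

$$f(x)+\|x-x^k\|^2\quad\text{over}\quad B_k\cap\{c\le u^k+\eta\}.$$

As $\eta\to0$, every limit point $x$ satisfies $c(x)\le u^k$ and $f(x)+\|x-x^k\|^2\le f(x^k)$. Therefore $x^k(\eta)\to x^k$.

By Fact 3, the constraints $c\le u^k+\eta$ satisfy LICQ for all $k$ and almost all $\eta$. For such $\eta$, if small, $x^k(\eta)$ is interior to $B_k$ and satisfies the KKT conditions of its problem. As a point of $\min\{f:c\le u^k+\eta\}$, it has KKT residual at most $2\|x^k(\eta)-x^k\|_\infty\le\varepsilon$. The strict inequalities persist, so (a) applies to the points $x^k(\eta)$. □

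For $p=0$, case (a) is a form of the quantitative Sard theorem of Yomdin (1983).

**Corollary 1.** *Any sequence of locally Pareto optimal points of (MOP), each weakly dominating its predecessor, has at most $A_n((m+q+1)D)^n$ terms. Nondominated sorting of any set of locally Pareto optimal points produces at most this many layers.*

**Proof:** Each point $x^k$ of the sequence locally minimizes $f=\sum_jf_j$ subject to $F(x)\le F(x^k)$ and $g(x)\le0$. Apply Theorem 2(b) with $p=m+q$. The number of layers equals the length of the longest such sequence in the set. □

### 4.4. Number of phases

**Theorem 3.** *Under Assumption 1, the following hold for every starting point, switching rule and local solver.*

1. *With Test I and $\mathcal X=\mathbb R^n$, Algorithm 1 completes at most $B(n,m,D)$ phases. If every phase that it begins is completed, it stops at a strictly critical point.*
2. *With Test II, it completes at most $mA_n((m+q)D)^n$ phases. If $\{x\in\mathcal X:F(x)\le F(x_0)\}$ is compact, step (b) always has a solution, and the algorithm stops at a locally Pareto optimal point.*
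3. *Let $\mathcal X$ have finite $\ell_1$-diameter $\rho$, and fix $\varepsilon\ge0$. Suppose each phase only returns an $\varepsilon$-KKT point $x_{k+1}$ of $P_d(x_k)$ with $F(x_{k+1})\le F(x_k)$. Then at most $mA_n((m+q)D)^n$ phases reduce their descent function by more than $\varepsilon\rho$.*

**Proof:** Under Test I, Lemma 1 gives the output of each phase a multiplier with $\lambda_d>0$, and that phase strictly decreased $f_d$. So the outputs form a critical chain, and Theorem 1 applies.

For items 2 and 3, fix $d$ and take $f=f_d$. Let $c$ consist of the other objectives and the $g_i$, so that $p+1=m+q$. The values $F(x_k)$ are nonincreasing. In item 2, the outputs of the phases with index $d$ therefore satisfy Theorem 2(b). In item 3, the outputs of the counted phases with index $d$ satisfy Theorem 2(a). Summing over $d$ gives both bounds.

If the level set is compact and $x_k$ fails Test II for $d$, then a global minimizer of $P_d(x_k)$ exists and meets the requirements of step (b). The statements about the final point follow from Lemma 1. □

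## 5. Worst-Case Examples

This section compares the bounds with explicit problems.

**Example 1 (dependence on the degree).** Take a univariate polynomial $\phi$ of degree $D$ with $D-1$ nondegenerate real critical points and distinct critical values. For large $K$, the polynomial $P_n(x)=\sum_{i=1}^nK^i\phi(x_i)$ has $(D-1)^n$ nondegenerate critical points with distinct values. Setting every $f_j=P_n$ gives a critical chain of that length. So the order $D^n$ in item 2 of Theorem 1 is optimal for fixed $n$ and $m$.

For $n\ge m$, write $x=(x',x'')$ with $x''\in\mathbb R^{m-1}$, and put

$$f_j=P_{n-m+1}(x')+x''_j\quad(j<m),\qquad f_m=P_{n-m+1}(x')-\sum_jx''_j.$$

The critical points of $P_{n-m+1}$, with $x''=0$, give $(D-1)^{n-m+1}$ nondegenerate strictly critical points ordered by dominance. So the base $D-1$ in item 1 cannot be lowered.

**Example 2 (dependence on the number of objectives).** Let $m>n$ and $D\ge3$. Put $r=\lfloor(m-1)/n\rfloor$ and $e=\lfloor(D-1)/2\rfloor$. Split $\Gamma=\{1,\dots,re\}$ into blocks $\Gamma_1,\dots,\Gamma_r$ of size $e$. Choose polynomials $\phi_j$ of degree $2e+1\le D$ with

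$$\phi_j'(t)=L\prod_{s\in\Gamma_j}(t-s)^2-n.$$

For large $L$, the values of each $\phi_j$ on $\Gamma$ are strictly increasing. Take the objectives

$$f_0=\sum_{l=1}^nK^lx_l,\qquad f_{ij}=K^i\phi_j(x_i)+\sum_{l\ne i}K^lx_l\qquad(1\le i\le n,\ 1\le j\le r),$$

and repeat $f_0$ to obtain $m$ objectives. For large $K$, all of them order $\Gamma^n$ in the same strict lexicographic order.

At $x\in\Gamma^n$, choose $j(i)$ with $x_i\in\Gamma_{j(i)}$. In the coordinates $K^lx_l$, the gradient of $f_0$ is $\mathbf 1$. The gradient of $f_{i,j(i)}$ is $\mathbf 1$ with its $i$th entry replaced by $-n$. These $n+1$ vectors span $\mathbb R^n$ and sum to zero. Every nonzero direction therefore increases one of these objectives to first order, so $x$ is locally Pareto optimal.

This gives $(re)^n$ layers. With Corollary 1, the worst case for unconstrained problems is of order $(mD)^n$ for fixed $n$.

**Example 3 (number of phases).** Let $n\ge2$. For $l=0,\dots,D-1$, put $\tau_l(u)=Du-l$ if $l$ is even and $\tau_l(u)=l+1-Du$ if $l$ is odd. Let

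$$\mathcal X=\Big\{x\in[0,1]^n:\ \prod_l\big(x_{i+1}-\tau_l(x_i)\big)=0,\ i<n\Big\},$$

which is described by $4n-2$ inequalities of degree at most $D$. This is the familiar iterated sawtooth curve, parametrized by $x_1\in[0,1]$. The coordinate $x_n$ has $D^{n-1}$ linear pieces, with alternating slopes $\pm D^{n-1}$.

Take $f_1=D^{n-1}x_1+x_n$ and $f_2=D^{n-1}x_1-x_n$. On each piece one objective increases with $x_1$ and the other is constant, and these roles alternate. Start at the point with first coordinate $1$ and use Test II. Let the solver move continuously and stop at the first local minimizer it meets. Each phase then crosses exactly one piece. So two linear objectives require $D^{n-1}$ phases.

## 6. Conclusions

For polynomial problems, improving sequences of strictly critical points and of local Pareto optima obey bounds of Bézout type. The descent-direction-constrained strategy therefore needs only boundedly many switches once objectives may be revisited. With exact local solutions and a compact initial level set, it ends at a locally Pareto optimal point.

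The results count phases and do not bound the work inside a phase. For degenerate critical chains, the best base lies between $D-1$ and $2D-3$, and we have determined it only for $D=2$. The constants $C_m$ and $A_n$ are large, and we do not know their true growth. Closing these gaps and treating nonpolynomial objectives are natural next steps.

## References

Anonymous (n.d.) A descent-direction-constrained method for multiobjective optimization. Manuscript submitted to an INFORMS journal.

Basu, S., A. Gabrielov, N. Vorobjov (2015) Triangulations of monotone families I: Two-dimensional families. *Proceedings of the London Mathematical Society*, 111. arXiv:1402.0460.

Bochnak, J., M. Coste, M.-F. Roy (1998) *Real Algebraic Geometry*. Springer, Berlin.

De Weer, T., E. Deckers (2026) Mapping locally nondominated curves in multiobjective topology optimization of compliance and volume. arXiv:2609.07149.

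Deb, K., A. Pratap, S. Agarwal, T. Meyarivan (2002) A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Transactions on Evolutionary Computation*, 6(2):182–197.

Fliege, J., B. F. Svaiter (2000) Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494.

Fliege, J., L. M. Graña Drummond, B. F. Svaiter (2009) Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20(2):602–626.

Hirsch, M. W. (1976) *Differential Topology*. Springer, New York.

Jongen, H. Th., P. Jonker, F. Twilt (2000) *Nonlinear Optimization in Finite Dimensions*. Kluwer, Dordrecht.

Khovanskii, A. G. (1991) *Fewnomials*. American Mathematical Society, Providence.

Kim, D. S., T.-S. Pham, N. V. Tuyen (2019) On the existence of Pareto solutions for polynomial vector optimization problems. *Mathematical Programming*, 177:321–341.

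Miettinen, K. (1999) *Nonlinear Multiobjective Optimization*. Kluwer, Boston.

Milnor, J. (1964) On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280.

Morgan, A., A. Sommese (1987) A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Applied Mathematics and Computation*, 24:101–113.

Nie, J., K. Ranestad (2009) Algebraic degree of polynomial optimization. *SIAM Journal on Optimization*, 20(1):485–502.

Smale, S. (1973) Global analysis and economics I: Pareto optimum and a generalization of Morse theory. *Dynamical Systems*. Academic Press, New York, 531–544.

van Rooij, H., C. Vermeersch, M. Deferme, B. De Moor (2026) Computing the Pareto front by polynomial elimination, with an application from system identification. arXiv:2604.02806.

Wan, Y.-H. (1975) Morse theory for two functions. *Topology*, 14:217–228.

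Yomdin, Y. (1983) The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515.
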